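# Upper and lower sample bounds for anti-windup design by minimization of the area under the gain curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formentin, Dabbene, Tempo, Zaccarian and Savaresi select a robust static anti-windup gain by minimizing the area under a polynomial bound on the squared nonlinear $\mathcal L_2$ gain curve certified by linear matrix inequalities (LMIs). We ask how many sampled plants are needed to come within a factor $1+\eta\le2$ of the least certified area, with violation probability $\epsilon$ and confidence $1-\delta\ge3/4$, when the optimal curve rises by a factor of at most $\Lambda\ge8$. For small $\epsilon$, polynomials may need degree of order $\sqrt{\Lambda/\eta}$, and the scenario sample size grows in proportion. If violation is averaged over plants and disturbance energies, as in the original formulation, we remove the dependence on $\Lambda$ and $\eta$ altogether. If the whole curve must hold for a fraction $1-\epsilon$ of the plants, we show that the sample complexity has exact order

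$$\frac1\epsilon\left(\frac{\ln\bigl(1+\sqrt{\eta\ln\Lambda}\bigr)}{\eta}+\ln\frac1\delta\right)$$

for fixed controller dimensions, a fixed energy range and small enough $\epsilon$. The lower bound applies to every algorithm that accesses the uncertainty only through samples, and it holds already for first-order plants.

## I. Introduction

Saturated control loops amplify large disturbances more than small ones, so their performance is described by a curve, the nonlinear $\mathcal L_2$ gain. For each bound $s$ on the disturbance norm, LMIs certify a point of this curve and provide a static anti-windup gain optimizing it [2], [3]. When both the plant and $s$ are uncertain, Formentin et al. [1, Sec. III-B] propose to bound the squared curve by a polynomial and to minimize its area over randomly drawn constraints.

Their guarantee comes from the scenario approach [4]–[6], where each design variable costs about $1/\epsilon$ samples. A key point of [1] is that Lyapunov certificates do not count as design variables. The polynomial coefficients do count. Degrees from 3 to 6 are suggested there from experience, and other bases are allowed, but the cost of approaching the optimal area is not quantified.

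General scenario results leave this question open. The bound of [5] is exact for fully supported programs, but it does not limit other algorithms. The bounds of [7] need a special dependence on the uncertainty, those of [8] grow with the number of variables, and those of [9] use a margin and scale as $1/\epsilon^2$. A posteriori results [10], [11] assess a design after the data are seen. We know of no earlier lower bound for area minimization.

Our contribution is three-fold. Let $\Lambda$ bound the ratio between the end values of the optimal curve, let $\eta$ be the relative loss of area, and define

$$E\doteq\frac1\eta\ln\bigl(1+\sqrt{\eta\ln\Lambda}\bigr).\tag{1}$$

This quantity has order $\sqrt{(\ln\Lambda)/\eta}$ when $\eta\ln\Lambda\le1$, and grows as $\ln\ln\Lambda$ when $\eta$ is fixed.

First, we consider the guarantee of [1], where violation is averaged over plants and energies. For small $\epsilon$, the polynomial design may need of order $\sqrt{\Lambda/\eta}$ coefficients (Theorem 3). Nevertheless, an algorithm based on batches of plants needs a number of samples independent of $\Lambda$ and $\eta$ (Theorem 1).

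Second, we consider the stronger requirement that the whole curve be valid for most plants. This is natural for time-invariant uncertainty, since one plant meets many disturbances, whereas the averaged guarantee allows every plant to fail at the largest energies. On a fixed energy range, $O(E/\epsilon)$ additional samples suffice (Theorem 2). The reason is a feature of the program in [1]: it uses one sector multiplier for all energies, which forces $1/\gamma^2$ to be concave in $1/s^2$.

Third, we show that no sample-based algorithm can reduce the order $E/\epsilon$ when $\epsilon E$ is below an absolute constant (Theorem 4).

As in [1], all results concern certified curves, which may lie above the true gain. We count samples and make no claim about running time.

Several tools are borrowed. Adjusting a performance bound on fresh samples appears in [12], and selection by validation is standard [13]. Union bounds over convex scenario programs are used in [14]. Our approximation lemma uses brackets for convex functions [15] and Birgé's geometric partition [16]. The sampling lower bound follows the rare-points method of [17].

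### Notation

- $\mathcal I=[\underline s,\overline s]$, with $0<\underline s<\overline s$ and $\kappa=\overline s/\underline s$;
- $\langle\Gamma\rangle$ is the mean of $\Gamma$ over $\mathcal I$, which we call its area;
- $\mathrm{He}(Z)=Z+Z^T$, and $Y_{[k]}$ is the $k$th row of $Y$;
- the constants in $O(\cdot)$ and $\asymp$ are absolute;
- throughout, $\Lambda\ge8$, $0<\eta\le1$ and $\epsilon,\delta\in(0,1)$.

As customary in scenario theory, measurability is taken for granted.

## II. Scenario optimization with strict constraints

We first recall the basic scenario bound.

**Proposition 1 ([5], with the sample size of [6]).** *Consider the minimization of a linear cost over a closed convex set in $\mathbb R^n$, subject to $N$ independent and identically distributed (iid) closed convex constraints. Assume that every sampled program has a feasible set with nonempty interior and attains its minimum, with ties broken by least norm. If $N\ge\frac2\epsilon(n-1+\ln\frac1\delta)$, then, with probability at least $1-\delta$, the solution has violation probability at most $\epsilon$.*

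The anti-windup LMIs are strict, so their optimum need not be attained. The following variant avoids assuming that it is. From now on, $\Theta\subset\mathbb R^d$ is a compact convex design set with nonempty interior.

**Lemma 1.** *Let $J(\theta,\omega)\in[0,\infty]$ be convex in $\theta\in\mathbb R^d$ for each value of a random variable $\omega$. Suppose that, for some $\theta_0\in\Theta$, each $J(\cdot,\omega)$ is finite near $\theta_0$. Given $\mu>0$ and $N\ge\frac2\epsilon(d+2+\ln\frac1\delta)$ iid samples, one can select $\hat\theta\in\Theta$ and*

$$\hat{\mathcal A}\le\inf_{\theta\in\Theta}\sup_\omega J(\theta,\omega)+\mu$$

*such that $\Pr_\omega\{J(\hat\theta,\omega)>\hat{\mathcal A}\}\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Minimize $\mathcal A-\mu\ln\rho$ over $\theta\in\Theta$, $\mathcal A\ge0$ and $0<\rho\le1$, subject to

$$J(\theta+\rho v,\omega_i)\le\mathcal A\quad\text{for all }|v|<1,\quad i=1,\dots,N.$$

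Each constraint is convex. It is also closed within $\rho>0$, because each point of a limiting open ball eventually belongs to the approximating balls. The feasible set has nonempty interior by the assumption on $\theta_0$, and the cost has compact sublevel sets. After adding an epigraph variable, Proposition 1 applies with $n=d+3$. Taking $v=0$ gives the violation bound for the solution $(\hat\theta,\hat{\mathcal A},\hat\rho)$.

Now let $\theta\in\Theta$ and $\mathcal A=\sup_\omega J(\theta,\omega)<\infty$. By convexity, the half-open segment from the solution towards $(\theta,\mathcal A,0)$ is feasible. The initial derivative of the cost along it is $\mathcal A-\hat{\mathcal A}+\mu$, which must be nonnegative. ∎

## III. Anti-windup design by area minimization

### A. Problem statement

As in [1], a linear plant with random parameter $q$, a linear controller and a static anti-windup gain $D_{aw}$ form the closed loop

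$$\begin{aligned}\dot x&=A_{cl}x+(B_\psi+B_vD_{aw})\psi+B_ww,\\ u&=C_ux+(D_{u\psi}+D_{uv}D_{aw})\psi+D_{uw}w,\\ z&=C_zx+(D_{z\psi}+D_{zv}D_{aw})\psi+D_{zw}w.\end{aligned}\tag{2}$$

Here $\psi=u-\mathrm{sat}(u)$, the saturation levels are $\bar u_k$, and the system matrices depend on $q$. The design variable is $\theta=(X,U)\in\mathbb R^d$, with $U$ diagonal and $D_{aw}=XU^{-1}$. For $n_u$ inputs and controller order $n_c$, we have $d=n_u(n_c+n_u+1)$.

The conditions of [1] are $Q=Q^T>0$, $U>0$, and

$$\mathrm{He}\begin{bmatrix}A_{cl}Q&B_\psi U+B_vX+Y^T&B_w&0\\ C_uQ&D_{u\psi}U+D_{uv}X-U&D_{uw}&0\\ 0&0&-I/2&0\\ C_zQ&D_{z\psi}U+D_{zv}X&D_{zw}&-\gamma^2I/2\end{bmatrix}<0,\tag{3}$$

$$\begin{bmatrix}Q&Y_{[k]}^T\\ Y_{[k]}&\bar u_k^2/s^2\end{bmatrix}\ge0,\qquad k=1,\dots,n_u.\tag{4}$$

They imply $\|z\|_2\le\gamma\|w\|_2$ for zero initial state and $\|w\|_2\le s$. We also impose $\gamma\ge1$. After rescaling $z$, this is an arbitrarily small positive floor. It serves to turn absolute tolerances into relative ones, and it is inactive in our examples.

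The *certified curve* $f_{\theta,q}(s)$ is the infimum of $\gamma^2$ over the certificates $Q,Y$, and equals $+\infty$ if none exist. It is convex in $\theta$ and nondecreasing in $s$. By strictness, if it is finite at $\theta$ it is finite near $\theta$. With $\mathbb Q$ the support of $q$, define

$$F_\theta=\sup_{q\in\mathbb Q}f_{\theta,q},\qquad \mathcal A^*=\inf\bigl\{\langle F_\theta\rangle:\ \theta\in\Theta,\ F_\theta(\overline s)<\infty\bigr\}.$$

Thus $\mathcal A^*$ is the value of the robust area program of [1] when the polynomial is replaced by an arbitrary bounded function. We assume $\mathcal A^*<\infty$. An instance has *spread at most $\Lambda$* if the infimum is unchanged by adding the condition $F_\theta(\overline s)\le\Lambda F_\theta(\underline s)$.

A *design* consists of $\theta\in\Theta$ and a function $\Gamma:\mathcal I\to[0,\infty]$. It is *$\eta$-optimal* if $\langle\Gamma\rangle\le(1+\eta)\mathcal A^*$. With $s$ uniform on $\mathcal I$ and independent of $q$, its averaged and whole-curve violations are

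$$\begin{aligned}\mathrm{Viol}_{\rm av}&=\Pr\nolimits_{q,s}\{f_{\theta,q}(s)>\Gamma(s)\},\\ \mathrm{Viol}_{\rm cur}&=\Pr\nolimits_q\{f_{\theta,q}(s)>\Gamma(s)\text{ for some }s\in\mathcal I\}.\end{aligned}$$

Sampling both $q$ and $s$, as in [1, Thm. 4], controls the first. Clearly $\mathrm{Viol}_{\rm av}\le\mathrm{Viol}_{\rm cur}$.

A *sample-based algorithm* knows the matrices as functions of $q$, as well as $\Theta,\mathcal I,\Lambda,\eta,\epsilon,\delta$. It learns about the distribution and its support only through $N$ iid samples, and it may be randomized. It *meets the averaged (whole-curve) guarantee* if, with probability at least $1-\delta$, its design is $\eta$-optimal and has $\mathrm{Viol}_{\rm av}\le\epsilon$ (respectively, $\mathrm{Viol}_{\rm cur}\le\epsilon$).

### B. The averaged guarantee

We treat a whole batch of plants as one scenario. The curve then becomes a certificate of that batch and leaves the count of design variables. For a batch $\omega$ of $n_b=\lceil16/\epsilon\rceil$ iid plants, let

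$$\Gamma_{\theta,\omega}=\max_{q\in\omega}f_{\theta,q},\qquad J(\theta,\omega)=\langle\Gamma_{\theta,\omega}\rangle.$$

---

**Batch algorithm for area minimization**

1. **Design.** Apply Lemma 1 to $J$, with violation level $1/2$, confidence $1-\delta/3$ and $\mu=\eta$. Obtain $(\hat\theta,\hat{\mathcal A})$.
2. **Candidates.** Draw $K=\lceil4\ln(3/\delta)\rceil$ new batches. Retain the curves $\Gamma_{\hat\theta,\omega}$ of area at most $\hat{\mathcal A}$.
3. **Validation.** Draw $N_v=\lceil\frac{12}\epsilon\ln\frac{3K}\delta\rceil$ new pairs $(q,s)$. Return $\hat\theta$ and a retained curve with the fewest violations, or any curve if none was retained.

---

**Theorem 1 (Averaged guarantee).** *On every instance with $\mathcal A^*<\infty$, the batch algorithm meets the averaged guarantee with*

$$N=O\left(\frac{d+\ln(1/\delta)}{\epsilon}\right).$$

*Proof.* The sample count follows by adding the three steps. Since $J(\theta,\omega)\le\langle F_\theta\rangle$ and $\mathcal A^*\ge1$, we have $\hat{\mathcal A}\le(1+\eta)\mathcal A^*$. With probability at least $1-\delta/3$, the outcome of Step 1 is such that a new batch is retained with probability at least $1/2$. Fix such an outcome.

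For each $s$, exchangeability shows that a new plant strictly exceeds all $n_b$ plants of a new batch with probability at most $1/(n_b+1)$. Averaging over $s$, a candidate has expected $\mathrm{Viol}_{\rm av}$ at most $\epsilon/16$. By Markov's inequality, its violation exceeds $\epsilon/4$ with probability at most $1/4$.

Each candidate is therefore retained and has violation at most $\epsilon/4$ with probability at least $1/4$. The probability that none of the $K$ candidates does so is at most $(3/4)^K\le\delta/3$.

By the Chernoff bounds, a candidate with violation at most $\epsilon/4$ fails fewer than $\epsilon N_v/2$ tests, and one with violation above $\epsilon$ fails more than $\epsilon N_v/2$ tests. Each statement has exceptional probability at most $e^{-\epsilon N_v/12}$. The total over all candidates is at most $\delta/3$, which completes the proof. ∎

### C. The shape of a certified curve

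The whole-curve guarantee depends on how many essentially different curves can occur. The next lemma restricts them.

**Lemma 2.** *If $F_\theta(\overline s)<\infty$, then $1/F_\theta$ is a concave nondecreasing function of $s^{-2}$ on $\mathcal I$.*

*Proof.* Set $P=Q^{-1}$ and $H=YP$. By congruence and a Schur complement, (3) says that

$$2x^TP\dot x+2\psi^TU^{-1}(u-\psi+Hx)+\gamma^{-2}|z|^2-|w|^2<0\tag{5}$$

for all $(x,\psi,w)\ne0$, where $\dot x,u,z$ denote the linear expressions in (2). Similarly, (4) becomes

$$\begin{bmatrix}P&H_{[k]}^T\\ H_{[k]}&\bar u_k^2s^{-2}\end{bmatrix}\ge0.\tag{6}$$

For fixed $\theta$ and $q$, these conditions are jointly affine in $(P,H,\gamma^{-2},s^{-2})$. The feasible pairs $(s^{-2},\gamma^{-2})$ thus form a convex set. Its upper boundary $1/f_{\theta,q}$ is concave and nondecreasing, and both properties pass to the infimum over $q$. ∎

*Remark 1.* The proof needs $U$ to be the same for all $s$, as it is in the area program of [1]. With $U$ variable, (5) contains the product $U^{-1}H$. ∘

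We count these curves using a known result. A *bracket* is the set of functions lying between two given functions, and its width is the $L_1$ distance between them.

**Proposition 2 ([15]).** *For $0<\varrho\le1$, the convex functions from $[0,\ell]$ to $[0,M]$ can be covered by $\exp(O(\varrho^{-1/2}))$ brackets of width at most $\varrho M\ell$.*

**Lemma 3.** *There is a finite set $\mathcal N$ of functions $g:[0,1]\to[1,\Lambda]$, with $\ln|\mathcal N|=O(E)$, having the following property. For every concave nondecreasing $h:[0,1]\to[1/\Lambda,1]$ with $h(1)=1$, some $g\in\mathcal N$ satisfies $g\ge1/h$ and $\int_0^1g\le(1+\eta)\int_0^11/h$.*

*Proof.* It suffices to obtain the factor $1+9\eta$ and then replace $\eta$ by $\eta/9$. Put $L=\ln\Lambda$ and

$$\xi(y)=\inf\{t:h(t)\ge y\},\qquad m(r)=e^r\xi(e^{-r}),\quad r\ge0.$$

The function $\xi$ is convex, nondecreasing, and zero on $[0,1/\Lambda]$. Hence $m$ is nonincreasing, takes values in $[0,1]$, and vanishes for $r\ge L$. Integration over level sets gives

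$$\mathcal A\doteq\int_0^1\frac{dt}{h(t)}=1+\int_0^Lm.$$

For any $\bar m\ge m$ on $[0,L]$, the function

$$g(t)=1+\int_0^Le^r\,\mathbf 1\{t\le e^{-r}\bar m(r)\}\,dr$$

satisfies $1/h\le g\le\Lambda$ and $\int g\le1+\int\bar m$. We therefore need $\int_0^L(\bar m-m)\le9\eta\mathcal A$, with $\bar m$ chosen from a fixed family of size $\exp(O(E))$. We split the range at $\ell=\min\{L,1/\eta\}$.

*The interval $[0,\ell]$.* Let $\phi_1(r)=\int_r^\ell m$ and $\phi_2=m+\phi_1$. Their derivatives are $-m(r)$ and $-\xi'(e^{-r})$ almost everywhere, so both are convex. Both take values in $[0,M]$, where $M$ is $1+\int_0^\ell m$ rounded up to a power of two. We have $M\le2\mathcal A$, and $M$ has at most $2+\log_2(1+\ell)$ possible values.

Apply Proposition 2 with $\varrho=\eta/\ell$. Let $\bar m$ be the upper end of a bracket for $\phi_2$ minus the lower end of a bracket for $\phi_1$. Then $\bar m\ge m$, and the excess integral is at most $2\eta M\le4\eta\mathcal A$. The logarithm of the number of choices is $O(\sqrt{\ell/\eta})=O(E)$.

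*The interval $(\ell,L]$.* This is nonempty only if $\eta L>1$. Cut it at the points $r_k=\ell(1+\eta)^k$. On the piece starting at $r_k$, let $\bar m$ equal $m(r_k)$ rounded up to the nearest level

$$\frac ML\bigl((1+\eta)^i-1\bigr),\qquad i=0,1,\dots$$

Since $m(\ell)\le M/\ell=\eta M$, the number of pieces and the number of levels are both $O(\eta^{-1}\ln(1+\eta L))=O(E)$. The levels used form a nonincreasing sequence, so there are $\exp(O(E))$ choices. Moreover,

$$\bar m(r)\le(1+\eta)\,m\Bigl(\frac r{1+\eta}\Bigr)+\frac{\eta M}L.$$

The first term on the right is at least $m(r)$ for every $r\ge0$. The excess integral is thus at most $((1+\eta)^2-1)\int_0^Lm+\eta M\le5\eta\mathcal A$. ∎

### D. The whole-curve guarantee

**Theorem 2 (Whole-curve guarantee).** *There is a sample-based algorithm that meets the whole-curve guarantee on every instance of spread at most $\Lambda$ with*

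$$N=O\left(\frac{d+\kappa^2E+\ln(1/\delta)}{\epsilon}\right).$$

*Proof.* Identify $\mathcal I$ with $[0,1]$ through

$$t=\frac{s^{-2}-\overline s^{-2}}{\underline s^{-2}-\overline s^{-2}}.$$

The uniform law of $s$ has a density in $t$ that is decreasing and at most $\kappa(\kappa+1)/2\le\kappa^2$. Take $\mathcal N$ from Lemma 3 with $\eta$ replaced by $\eta/(2\kappa^2)$. Then $\ln|\mathcal N|=O(\kappa^2E)$.

Suppose $F_\theta(\overline s)\le\Lambda F_\theta(\underline s)<\infty$. By Lemma 2, the function $h=F_\theta(\underline s)/F_\theta$ satisfies the hypotheses of Lemma 3. The corresponding $g\ge1/h$ obeys

$$\langle g-1/h\rangle\le\frac\eta2\int_0^1\frac{dt}{h}\le\frac\eta2\langle1/h\rangle.$$

The last step is Chebyshev's integral inequality, since $1/h$ and the density are both nonincreasing. Defining the convex functions

$$J_g(\theta,q)=\langle g\rangle\sup_{s\in\mathcal I}\frac{f_{\theta,q}(s)}{g(s)},$$

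we obtain $\min_{g\in\mathcal N}\inf_\theta\sup_qJ_g\le(1+\eta/2)\mathcal A^*$.

Apply Lemma 1 to every $J_g$ on the same samples, with $\mu=\eta/2$ and confidence $1-\delta/|\mathcal N|$. Choose the $g$ with the smallest value $\hat{\mathcal A}_g$, and return $\hat\theta_g$ together with $\Gamma=\hat{\mathcal A}_g\,g/\langle g\rangle$. This design is $\eta$-optimal. By a union bound, all $|\mathcal N|$ designs have $\mathrm{Viol}_{\rm cur}\le\epsilon$ with probability at least $1-\delta$. ∎

## IV. Examples and lower bounds

### A. A first-order plant

For $q=(a,b)$ with $a,b>0$, consider

$$\dot x=ax+\sigma+w,\qquad y=2ax+w,\qquad z=b\sigma,\tag{7}$$

with $\sigma=\mathrm{sat}(u)$, unit saturation level, and controller $u=-y+D_{aw}\psi$. Here $d=2$. Let $\Theta$ be any design set containing $\theta^*=(X,U)=(0,1)$.

**Lemma 4.** *If $2a\overline s^2<1$ and $b\ge1$, then for every $\theta$ and $s\in\mathcal I$,*

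$$f_{\theta,q}(s)\ge f_{\theta^*,q}(s)=\frac{b^2}{1-2as^2}.$$

*Proof.* Suppose (5) and (6) hold. Taking $x=w=0$ in (5) shows that $D_{aw}\ne1$, so $x$, $w$ and $\sigma=u-\psi$ can be chosen independently. The choice $x=1$, $w=P$, $\sigma=-H$ gives

$$2aP-2PH+P^2+b^2\gamma^{-2}H^2<0.$$

By (6), $P\ge s^2H^2$. Therefore

$$(P-H)^2+(2as^2+b^2\gamma^{-2}-1)H^2<0,$$

which forces $b^2\gamma^{-2}<1-2as^2$.

Conversely, take $\theta^*$ and $P=H=s^{-2}$. Then (6) holds, $\psi=-2ax-w-\sigma$, and the left side of (5) equals

$$-2as^2(\sigma+Px)^2-(\sigma+w)^2-(1-2as^2-b^2\gamma^{-2})\sigma^2.$$

This is negative definite whenever $b^2\gamma^{-2}<1-2as^2$. ∎

In the rest of this section, we use the coordinate

$$t=\frac{\overline s^2-s^2}{\overline s^2-\underline s^2}\in[0,1].$$

Call $1/(\beta_0+\beta_1t)$, with $\beta_0,\beta_1>0$, a *pole curve*. By Lemma 4, any finite set of pole curves is realized by plants (7), after multiplying all curves by a common constant so that $b\ge1$. This multiplication affects none of our statements, and we suppress it. For the resulting instance, $\mathcal A^*$ is the area under the maximum of the curves.

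The density of the uniform law of $s$ in this coordinate is $(\overline s+\underline s)/(2s)$. It is at least $1/2$ and increases with $t$. Thus, for $\varphi\ge0$,

$$\langle\varphi\rangle\ge\frac12\int_0^1\varphi\,dt,\qquad\text{and}\qquad\langle\varphi\rangle\le\int_0^1\varphi\,dt\ \text{ if }\varphi\text{ is nonincreasing in }t.\tag{8}$$

### B. Polynomial bounds

**Theorem 3 (Necessary degree).** *Let $\epsilon<\eta/(4\Lambda\ln\Lambda)$. There is an instance of spread at most $\Lambda$, consisting of two equally likely plants (7), with the following property. If a polynomial $\Gamma$ of degree $n_\gamma$, not necessarily nonnegative, satisfies $\langle\Gamma\rangle\le(1+\eta)\mathcal A^*$ and has $\mathrm{Viol}_{\rm av}\le\epsilon$ for some $\theta$, then*

$$n_\gamma+1\ge\tfrac14\sqrt{\Lambda/\eta}.$$

*Proof.* Choose a pole curve with $1\le f_1\le1+\eta$, and let $f_2=1/(\Lambda^{-1}+t/\beta)$ with $\beta=\eta/\ln\Lambda$. The spread is at most $\Lambda$. By (8), $\langle(f_2-1)_+\rangle\le\beta\ln\Lambda=\eta$, so $\mathcal A^*\le1+2\eta$. The polynomial $p=\Gamma-1$ therefore has $\langle p\rangle\le5\eta$.

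For each plant, $\Gamma\ge f_i$ outside a fraction $2\epsilon$ of $\mathcal I$. The first plant gives

$$\langle|p|\rangle\le5\eta+4\epsilon\|p\|_\infty.$$

The second has $f_2\ge\Lambda/2$ for $t\le\beta/\Lambda$, which by (8) is more than a fraction $2\epsilon$ of $\mathcal I$. Hence $\|p\|_\infty\ge\Lambda/2-1\ge3\Lambda/8$.

Expand $p=\sum_{k\le n_\gamma}(2k+1)\langle pP_k\rangle P_k$ in the Legendre polynomials of $\mathcal I$. Since $|P_k|\le1$, we have $\|p\|_\infty\le(n_\gamma+1)^2\langle|p|\rangle$. Consequently,

$$\frac1{(n_\gamma+1)^2}\le\frac{40\eta}{3\Lambda}+4\epsilon\le\frac{16\eta}\Lambda.\qquad∎$$

*Remark 2.* The sample size in [1] is chosen so that a binomial variable with parameters $N,\epsilon$ reaches the number of design variables with probability at least $1-\delta$. For $\delta\le1/2$, Markov's inequality shows that the degree in Theorem 3 entails $N\ge\sqrt{\Lambda/\eta}/(8\epsilon)$. Theorem 1 removes this factor $\sqrt{\Lambda/\eta}$. ∘

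### C. Arbitrary algorithms

We next build many plants, each raising the robust curve in a different place, such that an $\eta$-optimal bound can accommodate only a minority of them. We say that $\Gamma$ *dominates* $f$ if $\Gamma\ge f$ on all of $\mathcal I$.

**Lemma 5.** *There is an absolute constant $C_0$ for which the following holds whenever $E\ge C_0$. There are an integer $k\ge E/C_0$ and disjoint finite sets $\mathcal B,\mathcal O$ of pole curves, with $1\le|\mathcal B|\le C_0E$ and $|\mathcal O|\ge k$, such that for every $k$-element set $S\subset\mathcal O$ the maximum $F_S$ of the curves in $\mathcal B\cup S$ satisfies:*

*(a) $F_S(\overline s)\le\Lambda F_S(\underline s)$;*

*(b) if $\Gamma$ dominates every curve in $\mathcal B$ and $\langle\Gamma\rangle\le(1+\eta)\langle F_S\rangle$, then it dominates at most $|\mathcal O|/4$ curves in $\mathcal O$.*

*Proof.* Put $V=\frac12\ln\Lambda>1$. For a number $\lambda\in(1,V]$ and an integer $M$ chosen below, let

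$$T=\ln(1+V/\lambda)\ge\ln2,\qquad\zeta=T/M\le1,\qquad r_j=\lambda(e^{j\zeta}-1).$$

Thus $0=r_0<\dots<r_M=V$. Define the pole curves

$$f_j(t)=\frac1{e^{-r_j}+(\lambda-1+r_j)t},\qquad j=0,\dots,M.$$

With $t=e^{-r}$ and $\chi(y)=e^y-1-y\ge0$, they satisfy

$$t\,f_j(t)=\frac1{\lambda+r+\chi(r-r_j)}.\tag{9}$$

All these curves are at most $e^V$, and $f_0\ge1/\lambda$. Since $\lambda e^V\le\Lambda$, property (a) holds as long as $f_0\in\mathcal B$, even if other curves are scaled down.

*Total areas.* We have

$$\bigl\langle\max\nolimits_jf_j\bigr\rangle\le1+T\le3T,\qquad\langle f_j\rangle\le2.\tag{10}$$

For the first bound, use (8), the estimate $f_j\le e^V$ for $t\le e^{-V}$, and (9) elsewhere. For the second, set $\beta=\lambda-1+r_j$ and note that $\int_0^1f_j=\beta^{-1}\ln(1+\beta e^{r_j})\le\beta^{-1}(r_j+\beta)\le2$.

*Individual contributions.* We claim that, for $1\le j\le M$,

$$\Bigl\langle\bigl(f_j-\max_{i\ne j}f_i\bigr)_+\Bigr\rangle\ge\frac{\zeta^2\min\{1,\lambda\zeta\}}{6144}.\tag{11}$$

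Let $R=\lambda+r_j$ and $\Delta=(r_j-r_{j-1})/4$, so that $R\zeta/8\le\Delta\le R/4$. The number $\chi_0=\chi(-\Delta)$ satisfies

$$\tfrac13\Delta\min\{1,\Delta\}\le\chi_0\le\Delta.$$

For $r\in[r_j-\Delta,r_j]$ we have $\chi(r-r_j)\le\chi_0$. Every other grid point is at distance at least $3\Delta$ from $r$, because the grid spacings increase. Since $\chi(y)\ge\chi(-y)$ for $y\ge0$, convexity gives

$$\chi(r-r_i)\ge\chi(-3\Delta)\ge3\chi_0\qquad(i\ne j).$$

By (9), on this interval

$$t\bigl(f_j-\max_{i\ne j}f_i\bigr)\ge\frac{2\chi_0}{(R+\chi_0)(R+3\chi_0)}\ge\frac{\chi_0}{2R^2}.$$

Integrating with $|dt|=t\,dr$ and using (8), the left side of (11) is at least $\frac1{12}(\Delta/R)^2\min\{1,\Delta\}$. This proves (11).

Now put $\eta'=3\cdot10^5\eta$ and distinguish two cases.

*Case $\eta'\le1/625$.* Choose

$$\lambda=\min\{V,1/\eta'\},\qquad\zeta_0=\sqrt{\eta'/\lambda},\qquad k=\lfloor T/(16\zeta_0)\rfloor,\qquad M=16k.$$

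Then $\zeta_0\le1/25$, $k\ge1$, and $\zeta_0\le\zeta\le2\zeta_0$. The ratio $T/\zeta_0$ equals $(\ln2)\sqrt{V/\eta'}$ if $\eta'V\le1$, and $\ln(1+\eta'V)/\eta'$ otherwise. In both cases $k\asymp E$.

Let $\mathcal B$ consist of the curves with even index, and let $F_\emptyset$ be their maximum. Since $\zeta\min\{1,\lambda\zeta\}\ge\eta'$, inequality (11) shows that each odd curve adds an area of at least $\alpha=48\eta\zeta$ to $F_\emptyset$. Scale each odd curve down until it adds exactly $\alpha$, and let $\mathcal O$ consist of these $8k$ curves.

By (9), the odd curve with index $j$ can exceed $F_\emptyset$ only for $r\in(r_{j-1},r_{j+1})$. These intervals are disjoint, so the added areas sum. Also $\alpha k=3\eta T\ge\eta\langle F_S\rangle$ by (10). If $\Gamma$ is as in (b) and dominates $i$ curves of $\mathcal O$, then

$$\langle F_\emptyset\rangle+\alpha i\le(1+\eta)\langle F_S\rangle\le\langle F_\emptyset\rangle+2\alpha k.$$

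Hence $i\le2k=|\mathcal O|/4$.

*Case $\eta'>1/625$.* Here $E\asymp\ln(1+V)$, so $V\ge2$ if $C_0$ is large enough. Take $\lambda=2$ and $M=\lceil T\rceil$. Then $\zeta\ge1/2$, and the right side of (11) is at least $\alpha=1/24576$. Set

$$\mathcal B=\{f_0\},\qquad\mathcal O=\{f_1,\dots,f_M\},\qquad k=\lfloor\alpha M/32\rfloor.$$

For large $C_0$ we have $k\ge1$ and $k\asymp E$. The functions in (11) are positive on disjoint sets. If $\Gamma$ is as in (b) and dominates $i$ curves of $\mathcal O$, then (10) gives $\alpha i\le\langle\Gamma\rangle\le4(k+1)\le8k$. Hence $i\le M/4$. ∎

We can now state the main lower bound.

**Theorem 4 (Necessary number of samples).** *There is an absolute constant $c>0$ with the following property. Let $\delta\le1/4$, and consider all instances of spread at most $\Lambda$ supported on finitely many plants (7).*

*(i) If $\epsilon\le1/6$, a sample-based algorithm meeting the averaged guarantee on all of them needs $N\ge\ln(1/\delta)/(12\epsilon)$.*

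*(ii) If $\epsilon\le c/E$, a sample-based algorithm meeting the whole-curve guarantee on all of them needs*

$$N\ge c\,\frac{E+\ln(1/\delta)}{\epsilon}.$$

*Proof.* (i) Take a pole curve with $1\le f\le2$. In the first instance, $f$ has probability one. In the second, $f$ has probability $1-3\epsilon$ and $8f$ has probability $3\epsilon$.

A design that is $\eta$-optimal for the first instance has $\langle\Gamma\rangle\le4$, so $\Gamma<8$ on at least half of $\mathcal I$. In the second instance, its averaged violation is at least $3\epsilon/2$. There, all samples equal $f$ with probability $(1-3\epsilon)^N$. Therefore

$$\delta\ge(1-\delta)(1-3\epsilon)^N\ge\sqrt\delta\,e^{-6\epsilon N},$$

which proves (i).

(ii) Since $E\ge\ln2$, a small $c$ ensures $\epsilon\le1/8$. The whole-curve guarantee implies the averaged one, so (i) applies. This settles the case $E<C_0$. For $E\ge C_0$, it remains to show that $N\ge k/(32\epsilon)$, with $k$ from Lemma 5.

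Choose a $k$-element set $S\subset\mathcal O$ uniformly at random. Give each curve of $S$ probability $4\epsilon/k$, and divide the remaining probability equally over $\mathcal B$. For small $c$, each curve in $\mathcal B$ has probability greater than $\epsilon$. The instance has spread at most $\Lambda$ and $\mathcal A^*=\langle F_S\rangle$.

Let $\mathcal D\subset\mathcal O$ be the set of curves dominated by the returned $\Gamma$. By Lemma 4, any plant whose curve is not dominated causes a violation, whichever $\theta$ is returned. A successful design must therefore dominate all of $\mathcal B$ and satisfy $|\mathcal D\cap S|\ge3k/4$. By Lemma 5(b), it also satisfies $|\mathcal D|\le|\mathcal O|/4$. Success has probability at least $1/2$, so

$$Z\doteq|\mathcal D\cap S|\cdot\mathbf 1\{|\mathcal D|\le|\mathcal O|/4\}$$

has expectation at least $3k/8$.

Condition on the samples and on the algorithm's internal randomness. Then $\mathcal D$ is fixed, and $S$ is uniform among the $k$-element sets containing the observed members of $\mathcal O$. Each unobserved member belongs to $S$ with probability at most $k/|\mathcal O|$. The expected number of observed members is at most $4\epsilon N$. Thus

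$$\frac{3k}8\le\mathbb E Z\le4\epsilon N+\frac k4,$$

and $N\ge k/(32\epsilon)$. ∎

*Remark 3.* In these examples $\theta^*$ is optimal for every plant and every energy. Theorems 3 and 4 therefore remain true if the gain and the multiplier may depend on $(q,s)$. Theorem 4 also places no restriction on how $\Gamma$ is represented, so no choice of basis functions avoids it. ∘

## V. Conclusions

For fixed controller dimensions, a fixed energy range, $\delta\le1/4$ and small enough $\epsilon$, we have determined up to constants the worst-case sample complexity of area minimization under the LMI conditions of [1]. With the averaged guarantee it is $\ln(1/\delta)/\epsilon$, whereas the polynomial design may require a sample size of order $\sqrt{\Lambda/\eta}/\epsilon$. With the whole-curve guarantee it is $(E+\ln(1/\delta))/\epsilon$, which at fixed accuracy grows as $\ln\ln\Lambda$.

We have not optimized the constants or proved that the dependence on $d$ and $\kappa$ is optimal. The whole-curve complexity for $\epsilon>c/E$ also remains open.
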